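# When Do Choices Rule Out Perfect Prediction? A Short Proof of the Bounds on Human Input

Claude

*Autonomous unpublished manuscript*

**Abstract**

Agarwal, Hodson, Rambachan and Shang (2026) bound what a human decision maker's unobserved prediction is worth, alone and together with an algorithm. I give a shorter, self-contained proof of these bounds under all three of their behavioral specifications. A two-case construction, which does not depend on the decision threshold, shows when the human and the algorithm can jointly reveal the outcome. One inequality between two probability vectors shows when they cannot. I also identify a boundary case in which the original fixed-threshold statement must be replaced by the version proved in its appendix.

## 1 Introduction

Administrative data record what a judge or a doctor decided, but rarely what they believed. An institution that already has an algorithm must therefore judge the value of a human prediction without seeing one.

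Agarwal, Hodson, Rambachan and Shang (2026), henceforth AHRS, study this problem when choices compare a calibrated prediction with a threshold. Their answer to whether humans can add value is their Proposition 5.1, with the description of revealing thresholds in their Lemma 3. The data guarantee that the prediction is worth as much as the choice, and no more. Whether the data exclude a perfect human-algorithm team depends on how the threshold is restricted. Their Proposition 4.2 is the companion result for the human alone. In this paper, I prove all three statements from the definitions.

The first simplification concerns the existence of revealing models. For each threshold, AHRS solve two systems of allocation constraints, assign the leftover mass, and perturb the solution twice. They then repeat the construction with moving thresholds to reach the boundary. I build one signal that serves every revealing threshold. Given the choice, it is either independent of the outcome or the answer to a single yes-or-no question. The endpoints of the interval of revealing thresholds appear as its outcome rates.

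The second simplification concerns impossibility. AHRS partition predictions by the likelier outcome and carry error terms along sequences of models. Under monotone choice behavior, they also bound conditional distribution functions and integrate over level sets. I replace both arguments with one pointwise inequality, whose expectation bounds the prediction error directly.

The third simplification concerns calibration. Every prediction I construct is defined as a posterior probability, so there are no calibration equations to solve. One device separates tied posteriors, and it also proves that the lower bounds are sharp.

**Related Literature:** The closest work is Appendix A of AHRS, which contains the only earlier proofs that I know. I retain several of its ideas: the reduction to vanishing prediction error, the covariance and garbling arguments, and the pooling of opposite outcomes from different algorithmic predictions. My model for the case of no reversal is their four-valued model, described so that calibration is automatic.

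That individually uninformative signals can jointly reveal a state is classical. It underlies the one-time pad (Shannon, 1949) and the parity example that Dawid and Mortera (2017) trace to Geanakoplos and Polemarchakis (1982). Börgers, Hernando-Veciana and Krähmer (2013) and Cheng and Börgers (2026) study such complementarities. The two cases of my construction adapt the pad and the parity example. The first uses a known coupling fact, a special case of Strassen (1965), which I prove by the usual exchange argument. No cited result is needed in the proofs.

## 2 The Threshold Model

### 2.1 Setting and Data

The data are a distribution $P$ of a choice $C\in\{0,1\}$, an algorithmic prediction $M$, and an outcome $Y\in\{0,1\}$. Individuals with $C=1$ are *selected*. As in AHRS, $M$ takes finitely many values, at least two, and every mass $p_{cy}(m):=P(C=c,M=m,Y=y)$ is positive. Write

$$q_{cy}(m):=P(C=c,M\ne m,Y=y),\qquad \alpha_y(m):=P(C=1\mid M=m,Y=y),$$

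and let $\mu:=P(Y=1)$ and $\mu_c:=P(Y=1\mid C=c)$. The results involve three further quantities:

$$\underline T:=\max\Big\{\mu_1,\ \max_m\frac{p_{11}(m)}{p_{11}(m)+q_{10}(m)}\Big\},\qquad 
\overline T:=\min\Big\{\mu_0,\ \min_m\frac{q_{01}(m)}{q_{01}(m)+p_{00}(m)}\Big\},$$

$$D(m):=p_{11}(m)p_{00}(m)-p_{01}(m)p_{10}(m)-P(M\ne m,Y=0)\,P(M\ne m,Y=1).$$

There is *no reversal* if $\max_m\alpha_1(m)\le\min_m\alpha_0(m)$. There is an *excess reversal* if $D(m)>0$ for some $m$.

### 2.2 The Identified Sets

**Definition 1.** A *model* extends $P$ by a prediction $H\in[0,1]$ and a threshold $T\in(0,1]$ such that

$$C=\mathbf 1\{H\le T\},\qquad T\perp\!\!\!\perp(M,Y)\mid H,\qquad E[Y\mid H]=H.$$

The last condition is *calibration*. By iterated expectations, it holds whenever $H$ is the posterior probability of $Y=1$ given some signal.

Let $\mathcal Q$ be the class of all models. The subclass $\mathcal Q^{\rm MC}$ has *monotone choice behavior*: $\rho(h):=\Pr(C=1\mid H=h)$ has a nonincreasing, left-continuous version with $\rho(0)=1$. When $H$ has finite support, it suffices to check monotonicity on the support, since $\rho$ then extends to a suitable step function. The subclass $\mathcal Q^{\rm FT}\subseteq\mathcal Q^{\rm MC}$ has a *fixed threshold*: $T$ is constant.

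### 2.3 Scores, Values, and Errors

A *rule* based on a signal $W$ selects with probability $d(W)\in[0,1]$. Its *score* is $(E[d(W)Y],E[d(W)])$. The *feasible set* $\mathcal S(W)$ collects the scores of all such rules, and $\Pi:=\mathcal S(Y)$. The sets $\Pi$ and $\mathcal S(C)$ are closed, being linear images of a square.

Fix a weight $\lambda>1$. The *value* and the *error* of $W$ are

$$V(W):=\max_d E[d(W)(1-\lambda Y)],\qquad \operatorname{err}(W):=E\big[\min\{E[Y\mid W],\,1-E[Y\mid W]\}\big].$$

The error is the least probability of guessing $Y$ wrongly from $W$. For a nonempty class $\mathcal F$ of models, the bounds of interest are

$$\underline{\mathcal S}:=\bigcap_{\mathcal F}\mathcal S(H),\quad 
\overline{\mathcal S}:=\operatorname{cl}\bigcup_{\mathcal F}\mathcal S(H),\quad 
\underline V:=\inf_{\mathcal F}V(M,H),\quad 
\overline V:=\sup_{\mathcal F}V(M,H).$$

The first lemma collects routine facts. All proofs are in Appendix A.

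**Lemma 1.**

i. *In every model, $C\perp\!\!\!\perp(M,Y)\mid H$. Conversely, any calibrated $H$ with this property, and with $C=1$ on $\{H=0\}$, is the prediction of a model.*

ii. *A fixed threshold lies in $[\mu_1,\mu_0)$. If $\mathcal Q^{\rm MC}$ is nonempty, then $\mu_1<\mu_0$ or $C\perp\!\!\!\perp(M,Y)$.*

iii. *$\overline{\mathcal S}\subseteq\Pi$, with equality if and only if $\inf_{\mathcal F}\operatorname{err}(H)=0$. Likewise, $\overline V\le1-\mu$, with equality if and only if $\inf_{\mathcal F}\operatorname{err}(M,H)=0$.*

## 3 Revealing the Outcome

### 3.1 Constructing Revealing Models

A *grouping* is a finite-valued random variable $Z$, jointly distributed with $(C,M,Y)\sim P$, that determines $C$ and whose *rates* $\Pr(Y=1\mid Z=z)$ lie in $(0,1)$. Each group is thus either selected or unselected.

Reporting a group's rate loses information when two groups are tied. The remedy is to tell the decision maker, in a small fraction of the cases they decide correctly, that they are right. This moves each rate separately.

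**Lemma 2.** *For every grouping $Z$ and $\varepsilon>0$, there is a model with $\operatorname{err}(M,H)\le\operatorname{err}(M,Z)$ in which $H$ equals a function of $Z$ with probability at least $1-\varepsilon$. If $t$ is strictly above every selected rate and strictly below every unselected rate, the model can have $T=t$.*

It remains to find a grouping that decodes $M$ while keeping the selected rates low and the unselected rates high.

**Lemma 3.** *For every $\varepsilon\in(0,1/2)$, there is a grouping with $\operatorname{err}(M,Z)\le\varepsilon$ in which each selected rate equals $\mu_1$ or is less than $\underline T$, and each unselected rate equals $\mu_0$ or is greater than $\overline T$.*

Where possible, the decision maker learns two distinct values: the one $M$ would take if $Y=0$ and the one it would take if $Y=1$. Given the choice, this pair says nothing about $Y$ until $M$ is seen. The only obstacle is a value $m$ that is too frequent. In that case, the decision maker learns, with a little noise, whether $Y=\mathbf 1\{M=m\}$.

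### 3.2 Ruling Out Revealing Models

Fix $m$. Given $H$, let $a_y$ be the probability of $\{M=m,Y=y\}$ and $b_y$ that of $\{M\ne m,Y=y\}$. Calibration says that $a_1+b_1=H$, and $\min\{a_0,a_1\}$ is the contribution of $m$ to the error. The next lemma compares a lower prediction with a higher one.

**Lemma 4.** *If $(a_0,a_1,b_0,b_1)$ and $(a_0',a_1',b_0',b_1')$ are probability vectors with $a_1+b_1\le a_1'+b_1'$, then*

$$a_1a_0'-b_0b_1'\le\min\{a_0,a_1\}+\min\{a_0',a_1'\}.$$

Comparing two independent individuals gives the excess-reversal condition. Comparing an individual with an artificial one placed at the threshold gives $\underline T$ and $\overline T$.

## 4 The Bounds on Human Input

### 4.1 Bounding Predictive Skill

Throughout this section, bounds over a class are asserted when that class is nonempty.

**Proposition 4.1** (AHRS, Proposition 4.2). *Over each of $\mathcal Q$, $\mathcal Q^{\rm MC}$ and $\mathcal Q^{\rm FT}$, $\underline{\mathcal S}=\mathcal S(C)$. Over $\mathcal Q$, $\overline{\mathcal S}=\Pi$.*

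i. *Over $\mathcal Q^{\rm MC}$, $\overline{\mathcal S}=\Pi$ if there is no reversal, and $\overline{\mathcal S}\subsetneq\Pi$ otherwise.*

ii. *Over $\mathcal Q^{\rm FT}$, $\overline{\mathcal S}\subsetneq\Pi$.*

### 4.2 Bounding the Value of Elicitation

A threshold $t$ is *revealing* if models with $T=t$ can make $\operatorname{err}(M,H)$ arbitrarily small.

**Proposition 4.2** (AHRS, Lemma 3 and Proposition 5.1). *The set of revealing thresholds is $[\underline T,\overline T]\cap(\mu_1,\mu_0)$. Over each of the three classes, $\underline V=V(M,C)$. Over $\mathcal Q$, $\overline V=1-\mu$.*

i. *Over $\mathcal Q^{\rm MC}$, $\overline V=1-\mu$ if there is no reversal or some threshold is revealing, and $\overline V<1-\mu$ if there is an excess reversal.*

ii. *Over $\mathcal Q^{\rm FT}$, $\overline V=1-\mu$ if $\underline T\le\overline T$, and $\overline V<1-\mu$ otherwise.*

**Remark 4.1.** The condition $\underline T\le\overline T$ in part (ii) is the one reached in the appendix of AHRS. Their main text instead requires that some threshold be revealing. The two conditions agree unless $\underline T=\overline T\in\{\mu_1,\mu_0\}$, and in that case the main-text version is false.

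This case can occur. Let $M$ take two values, let $p_{01}(m)=2/9$ at one of them, and let the other seven masses be $1/9$. Then $\underline T=\overline T=\mu_1=1/2$ and $\mu_0=3/5$. By Proposition 4.2, no threshold is revealing, yet $\overline V=1-\mu$ over $\mathcal Q^{\rm FT}$.

## 5 Conclusion

The bounds of AHRS on predictive skill and on the value of elicitation follow from finite constructions and elementary inequalities. The inequalities also measure the distance from perfect prediction. For example, under monotone choice behavior the human and the algorithm together must err with probability at least $\max_m D(m)/2$.

As in AHRS, the conditions in Proposition 4.2(i) are sufficient conditions, and I do not claim that they cover every distribution. Their separate results on realized scores, private information and AI assistance are neither used nor reproved here.

## A Proofs of the Main Results

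Throughout, $H'$ is an independent copy of $H$.

### A.1 Proofs for Section 2

**Proof of Lemma 1.** (i) The first claim holds because $C$ is a function of $(H,T)$. For the converse, put $T=1$ when $C=1$ and $T=H/2$ when $C=0$. This threshold is positive and reproduces $C$. As a function of $(H,C)$, it inherits the conditional independence.

(ii) By (i), $E[Y\mid H,C]=H$, so $E[H\mid C=c]=\mu_c$. If $C=\mathbf 1\{H\le t\}$, this gives $\mu_1\le t<\mu_0$. Next, $\operatorname{Cov}(Y,C)=\operatorname{Cov}(H,\rho(H))$, so

$$2P(C=1)P(C=0)(\mu_1-\mu_0)=E\big[(H-H')(\rho(H)-\rho(H'))\big].$$

For nonincreasing $\rho$, the integrand is negative unless $\rho(H)=\rho(H')$. Hence either $\mu_1<\mu_0$, or $\rho(H)$ is almost surely constant and $C\perp\!\!\!\perp(M,Y)$.

(iii) For a rule $d$ based on $W$, put $A=E[d(W)Y]$ and $B=E[(1-d(W))(1-Y)]$. The minimum of $A+B$ over rules is $\operatorname{err}(W)$. The rule's payoff is $1-\mu-B-(\lambda-1)A$, which proves the claim about $\overline V$.

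Averaging a rule given $Y$ preserves its score, so $\overline{\mathcal S}\subseteq\Pi$. The score is $(A,\,1-\mu+A-B)$, which approaches $(0,1-\mu)\in\Pi$ only if $A+B\to0$. Conversely, suppose a guess $\hat Y$ based on $H$ errs with probability at most $\varepsilon$. Then, for every $d$, the scores of $d(\hat Y)$ and $d(Y)$ differ by at most $\varepsilon$ in each coordinate. ∎

### A.2 Proofs for Section 3

**Proof of Lemma 2.** In group $z$, mark each individual with $Y=1-C$ independently with probability $\varepsilon_z<\min\{\varepsilon,1\}$. Set $H=Y$ for marked individuals. For the rest, set $H=f(Z)$, where

$$f(z):=\Pr(Y=1\mid Z=z,\text{ unmarked})\in(0,1).$$

Each $f(z)$ is a continuous, strictly monotone function of $\varepsilon_z$ alone, equal to the rate of $z$ at $\varepsilon_z=0$. Choose the $\varepsilon_z$ so that the $f(z)$ are distinct and, if $t$ is given, remain on their original sides of $t$.

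The prediction $H$ is a posterior, it determines $C$, and $H=0$ implies $C=1$. Lemma 1(i) therefore gives a model. If $t$ is given, then $C=\mathbf 1\{H\le t\}$, so we may take $T=t$. Finally, $H$ reveals $Y$ when $H\in\{0,1\}$ and reveals $Z$ otherwise. Hence $\operatorname{err}(M,H)\le\operatorname{err}(M,Z)$. ∎

**Proof of Lemma 3.** Take $Z=(C,K)$, where $K$ is constructed conditional on each $C=c$. Write $u_y(m):=P(M=m\mid C=c,Y=y)$.

*Case 1: $u_0(m)+u_1(m)\le1$ for all $m$.* Among pairs $(M_0,M_1)$ with marginals $u_0$ and $u_1$, choose one that minimizes $\Pr(M_0=M_1)$. Suppose some $(m,m)$ has positive mass. Then

$$\Pr(M_0=m\text{ or }M_1=m)<u_0(m)+u_1(m)\le1,$$

so some $(i,j)$ with $i\ne m$ and $j\ne m$ has positive mass too. Moving equal small masses from $(m,m)$ and $(i,j)$ to $(m,j)$ and $(i,m)$ preserves the marginals and contradicts minimality. Thus $M_0\ne M_1$ almost surely.

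Draw $K=(M_0,M_1)$ independently of $Y\sim\text{Bernoulli}(\mu_c)$, and put $M=M_Y$. Then $(M,Y)$ has the required conditional law, $(M,K)$ determines $Y$, and every rate equals $\mu_c$.

*Case 2: $u_0(m)+u_1(m)>1$ for some $m$.* Ask whether $Y=\mathbf 1\{M=m\}$. The answer is yes with probability $u_1(m)$ when $Y=1$, and with the smaller probability $1-u_0(m)$ when $Y=0$. The outcome rates after no and after yes therefore satisfy

$$\frac{q_{c1}(m)}{q_{c1}(m)+p_{c0}(m)}<\frac{p_{c1}(m)}{p_{c1}(m)+q_{c0}(m)}.$$

Let $K$ be the answer, flipped independently with probability $\varepsilon$. Then $(M,K)$ recovers $Y$ with probability $1-\varepsilon$, and both rates of $K$ lie strictly between these two fractions. For $c=1$ the larger fraction is at most $\underline T$. For $c=0$ the smaller is at least $\overline T$. ∎

**Proof of Lemma 4.** If the first minimum is $a_1$ or the second is $a_0'$, that minimum alone is at least $a_1a_0'$. Otherwise the minima are $a_0$ and $a_1'$. With $h=a_1+b_1\le h'=a_1'+b_1'$,

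$$a_1a_0'\le h(1-h')\le(1-h)h'=(a_0+b_0)(a_1'+b_1')\le b_0b_1'+a_0+a_1'.\qquad∎$$

### A.3 Proofs for Section 4

**Proof of Propositions 4.1 and 4.2.** By Lemma 1(iii), each claim about an upper bound amounts to deciding whether the corresponding error can be made arbitrarily small.

*Lower bounds.* In any model, Lemma 1(i) shows that a rule $d(M,C)$ has the same score as

$$\rho(H)\,d(M,1)+(1-\rho(H))\,d(M,0),$$

which ignores $M$ if $d$ does. Hence $\mathcal S(C)\subseteq\mathcal S(H)$ and $V(M,C)\le V(M,H)$.

For sharpness, apply Lemma 2 to $Z=C$. It gives a model with $H=f(C)$ outside an event of probability at most $\varepsilon$. Replacing $H$ by $f(C)$ in any rule changes each coordinate of the score by at most $\varepsilon$. Letting $\varepsilon\to0$ gives both lower bounds over $\mathcal Q$.

If $\mu_1<\mu_0$, these models can have a fixed threshold, so they serve all three classes. By Lemma 1(ii), the only remaining case is $\mathcal Q^{\rm MC}$ with $C\perp\!\!\!\perp(M,Y)$. There the constant prediction $H=\mu$ gives a monotone model that attains both bounds.

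*Models with small $\operatorname{err}(H)$.* Let $U$ be an event on which both outcomes have positive probability. Let $\tilde Y$ be $Y$ flipped independently with probability $\varepsilon\in(0,1/2)$. Define the posterior

$$H=Y\ \text{ off }U,\qquad H=\Pr(Y=1\mid U,\tilde Y)\ \text{ on }U.$$

On $U$ it takes two distinct values in $(0,1)$, which reveal $\tilde Y$. Hence $\operatorname{err}(M,H)\le\operatorname{err}(H)\le\varepsilon$.

First take $U=\{C=0\}$. Then $H$ determines $C$, and $C=1$ on $\{H=0\}$, so Lemma 1(i) gives a model. This proves both upper bounds over $\mathcal Q$.

Next suppose there is no reversal, and choose $\theta\in(0,1)$ with $\alpha_1(m)\le\theta\le\alpha_0(m)$ for all $m$. Draw $(M,Y)$ from $P$. Let $U$ occur with probability $\alpha_1(M)/\theta$ if $Y=1$, and with probability $(1-\alpha_0(M))/(1-\theta)$ if $Y=0$. On $U$, select by an independent coin with probability $\theta$. Off $U$, put $C=1-Y$.

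This reproduces $P$. Moreover, $\Pr(C=1\mid M,Y,H)$ equals $1$, $\theta$ or $0$ according as $H=0$, $0<H<1$ or $H=1$. Lemma 1(i) thus gives a model in $\mathcal Q^{\rm MC}$, which proves both upper bounds under no reversal.

*Models with a fixed threshold and small $\operatorname{err}(M,H)$.* Suppose $\mu_1<\mu_0$, as it must be if $\mathcal Q^{\rm FT}$ is nonempty, and suppose $\underline T\le\overline T$. In the grouping of Lemma 3, any selected rate $r$ and unselected rate $r'$ satisfy

$$r\le\underline T\le\overline T\le r'.$$

Equality throughout would force $\mu_1=r=r'=\mu_0$. Hence some $t$ strictly separates the selected from the unselected rates, and Lemma 2 gives a model with $T=t$ and $\operatorname{err}(M,H)\le\varepsilon$. Thus $\overline V=1-\mu$ over $\mathcal Q^{\rm FT}$.

Every $t\in[\underline T,\overline T]\cap(\mu_1,\mu_0)$ strictly separates the rates for every $\varepsilon$, and so is revealing. Since $\mathcal Q^{\rm FT}\subseteq\mathcal Q^{\rm MC}$, any revealing threshold also gives $\overline V=1-\mu$ over $\mathcal Q^{\rm MC}$.

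*Obstructions under monotone choice behavior.* For any model, define

$$a_y(m,H):=\Pr(M=m,Y=y\mid H),\qquad b_y(m,H):=\Pr(M\ne m,Y=y\mid H).$$

Then $a_1+b_1=H$ and $\operatorname{err}(M,H)=\sum_m E[\min_y a_y(m,H)]$. By Lemma 1(i), $p_{1y}(m)=E[a_y(m,H)\rho(H)]$ and $p_{0y}(m)=E[a_y(m,H)(1-\rho(H))]$. For nonincreasing $\rho$, it follows that

$$\begin{aligned}
p_{11}(m)p_{00}(m')-p_{01}(m)p_{10}(m')&=E\big[a_1(m,H)\,a_0(m',H')\,(\rho(H)-\rho(H'))\big]\\
&\le E\big[a_1(m,H)\,a_0(m',H')\,\mathbf 1\{H<H'\}\big].
\end{aligned}\tag{A1}$$

The right side is at most

$$E\big[H(1-H')\mathbf 1\{H<H'\}\big]\le E[H(1-H)]\le\operatorname{err}(H).\tag{A2}$$

The left side of (A1) is positive exactly when $\alpha_1(m)>\alpha_0(m')$. A reversal therefore bounds $\operatorname{err}(H)$ away from zero, which completes Proposition 4.1(i).

Now take $m'=m$ and apply Lemma 4 on $\{H<H'\}$. The right side of (A1) is at most

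$$E[b_0(m,H)]\,E[b_1(m,H')]+2\operatorname{err}(M,H).$$

Thus $D(m)\le2\operatorname{err}(M,H)$, which completes Proposition 4.2(i).

*Obstructions under a fixed threshold.* Let $T=t$. By (A2), which holds in every model,

$$0<P(C=1,Y=1)\,P(C=0,Y=0)=E\big[H(1-H')\mathbf 1\{H\le t<H'\}\big]\le\operatorname{err}(H).$$

This proves Proposition 4.1(ii).

Fix $m$. On $\{H\le t\}$, apply Lemma 4 with second vector $(1-t,0,0,t)$. On $\{H>t\}$, apply it with first vector $(0,t,1-t,0)$. The results are, respectively,

$$(1-t)a_1-tb_0\le\min\{a_0,a_1\},\qquad ta_0-(1-t)b_1\le\min\{a_0,a_1\}.$$

Integrating over these events, which are $\{C=1\}$ and $\{C=0\}$, gives

$$\operatorname{err}(M,H)\ge g(t):=\max_m\max\big\{(1-t)p_{11}(m)-t\,q_{10}(m),\ \ t\,p_{00}(m)-(1-t)q_{01}(m)\big\}.\tag{A3}$$

By definition, $[\underline T,\overline T]=\{t\in[\mu_1,\mu_0]:g(t)\le0\}$. If this set is empty, the continuous function $g$ has a positive minimum on $[\mu_1,\mu_0]$, an interval that contains every fixed threshold. This completes Proposition 4.2(ii).

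Finally, (A3) and Lemma 1(ii) place every revealing threshold in $[\underline T,\overline T]\cap[\mu_1,\mu_0)$. It remains to exclude $t=\mu_1$. In that case, $H\le t$ on $\{C=1\}$ and $E[H\mid C=1]=t$, so $H$ is constant among the selected. Hence $\operatorname{err}(M,H)\ge\sum_m\min\{p_{10}(m),p_{11}(m)\}>0$, and $\mu_1$ is not revealing. ∎
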